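# ON THE LIMITS OF COMPROMISE SOLUTIONS IN MULTIPLE OBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compromise solution minimizes the $p$-norm of the regrets, which are the weighted deviations from a utopia point. On a polytope it tends to the lexicographic minimax point as $p\to\infty$. We determine all possible limit sets, both for compact problems and for compact convex problems. In the convex case the two largest regrets converge, and the smaller ones can accumulate on an arbitrary compact connected set. We then show that other continuous scalarizations do not remove the difficulty: reaching the lexicographic minimax point of every compact convex problem with $m$ objectives takes exactly $m-1$ nested limits. For compact semialgebraic problems, one limit along an explicit sequence of norms is enough. For $m\ge3$, no sequence of sums $\sum_i\phi_n(y_i)$ with convex, strictly increasing $\phi_n$ achieves this. Finally, a $3\times3$ example disproves Ziętak's conjecture that best Schatten $p$-norm approximations from a subspace tend to the strict spectral approximation.

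**Mathematics Subject Classification.** 90C29, 41A50, 54H05.

**Keywords.** Multiple objective programming, compromise solution, lexicographic minimax, Pólya algorithm.

## 1. Introduction and preliminaries

We study the problem

$$\min_{\mathbf x\in X} f(\mathbf x)=\big(f_1(\mathbf x),\dots,f_m(\mathbf x)\big),\qquad m\ge2, \tag{MOP}$$

through its image set $Y=f(X)\subseteq\mathbb R^m$, which is assumed nonempty. The problem is called compact, convex or semialgebraic when $Y$ is. We ask what becomes of its compromise solutions as the exponent of the norm tends to infinity, and whether other scalarizations can behave better.

The open positive orthant is $\mathbb R^m_>$, the $i$th unit vector is $\mathbf e^i$, and the vector of ones is $\mathbf 1$. We write $\mathcal K$ for the space of nonempty compact convex subsets of $\mathbb R^m_>$, with the Hausdorff metric.

**Definition 1.1** [8]. A point $\bar{\mathbf y}\in Y$ is *nondominated* if no other $\mathbf y\in Y$ satisfies $y_i\le\bar y_i$ for all $i$. It is *properly nondominated* if, in addition, some $M>0$ satisfies
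$$\max_i(\bar y_i-y_i)\le M\max_i(y_i-\bar y_i)\quad\text{for all }\mathbf y\in Y.$$
These points form the sets $Y_N$ and $Y_{PN}$.

**Definition 1.2.** A *utopia point* is a vector $\mathbf y^U$ with $y^U_i<\inf_{\mathbf y\in Y}y_i$ for every $i$.

Let $\sigma_1(\mathbf y)\ge\dots\ge\sigma_m(\mathbf y)$ be the numbers $|y_i|$ in decreasing order. Each partial sum $T_j=\sigma_1+\dots+\sigma_j$ is a norm.

**Definition 1.3.** For a compact set $Y\subseteq\mathbb R^m_>$, put $F_0(Y)=Y$ and
$$F_j(Y)=\operatorname{argmin}\{\sigma_j(\mathbf y):\mathbf y\in F_{j-1}(Y)\},\qquad j=1,\dots,m.$$
The members of $F_1(Y)$ are the *minimax* (Chebyshev) points. The members of $F_m(Y)$ are the *lexicographic minimax* points.

Replacing $\sigma_j$ by $T_j$ gives the same sets. Hence all $F_j(Y)$ are convex when $Y\in\mathcal K$. In that case $F_m(Y)$ is a single point, because the Euclidean norm is constant on it. A minimax point may be dominated, whereas $F_m(Y)\subseteq Y_N$.

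## 2. Compromise programming

Fix a utopia point and weights $\boldsymbol\lambda\in\mathbb R^m_>$. The numbers $\lambda_i(y_i-y_i^U)$ are the *regrets* at $\mathbf y$. For a real $p\ge1$, a *compromise solution* is a point of $Y$ that minimizes the $p$-norm of the regrets [18, 19]. The following result was known under a closedness assumption [7], which Soleimani-damaneh and Zamani removed.

**Theorem A** [16]. *Every compromise solution belongs to $Y_{PN}$.*

From now on we take the regrets as coordinates. Thus $Y\subseteq\mathbb R^m_>$, and the compromise solutions with exponent $p$ form the set
$$A_p(Y)=\operatorname{argmin}\{\|\mathbf y\|_p:\mathbf y\in Y\}.$$
The *limit set* $L(Y)$ consists of all limits of sequences $\mathbf y^n\in A_{p_n}(Y)$ with $p_n\to\infty$.

The trade-off bound obtained in [16] grows exponentially with $p$, so it gives no information about $L(Y)$. Yet large exponents are central to the method. They express a strong aversion to large regrets, and they are used to approximate nonconvex nondominated sets [7, 15]. The dependence on $p$ was studied in [6, 18], where monotonicity of the regrets is obtained for convex problems with two objectives.

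In approximation theory, the passage $p\to\infty$ is called the Pólya algorithm, and the lexicographic minimax point is called the strict approximation. The algorithm converges to this point on affine subspaces [4], and on a class of convex sets that includes polytopes [11, 12, 14]. Egger and Huotari [5] showed that convergence can fail on general convex sets.

One positive statement holds without convexity. Abernethy, Schapire and Syed proved it for sums of exponentials, which become sums of powers after taking logarithms.

**Theorem B** [1]. *If $Y\subseteq\mathbb R^m_>$ is compact, then $L(Y)\subseteq F_2(Y)$.*

Indeed, let $a$ and $b$ be the values of $\sigma_1$ and $\sigma_2$ on $F_2(Y)$. Every $\mathbf y\in A_p(Y)$ satisfies
$$\sigma_1(\mathbf y)\ge a,\qquad \sigma_1(\mathbf y)^p+\sigma_2(\mathbf y)^p\le a^p+(m-1)b^p.$$
Thus $\sigma_1(\mathbf y)\le m^{1/p}a$ and $\sigma_2(\mathbf y)\le(m-1)^{1/p}b$, which gives the inclusion.

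Two questions remain. Which sets occur as $L(Y)$? Can the $p$-norms be replaced by functions whose minimizers always tend to the lexicographic minimax point?

## 3. Main results

Theorem 3.1 answers the first question, and Theorem 3.6 answers the second. Theorems 3.8 and 3.9 concern problems given by polynomial data.

**Theorem 3.1.** *Let $L\subseteq\mathbb R^m_>$.*

(i) *$L=L(Y)$ for some compact $Y\subseteq\mathbb R^m_>$ if and only if $L$ is nonempty and compact, and $\sigma_1,\sigma_2$ are constant on $L$.*

(ii) *$L=L(Y)$ for some $Y\in\mathcal K$ if and only if $L$ is nonempty, compact and connected, and, after a permutation of the coordinates,*
$$L\subseteq\{a\}\times\{b\}\times(0,b]^{m-2}\quad\text{for some }a\ge b>0. \tag{3.1}$$
*If $m\ge3$, then $Y\in\mathcal K$ can be chosen so that every point of $L$ is dominated.*

*Proof.* (i) Necessity follows from compactness and Theorem B.

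Conversely, suppose that $\sigma_1=a$ and $\sigma_2=b$ on $L$. Choose a sequence $\mathbf x^n\in L$ whose set of cluster points is $L$, and put $\theta_n=n/(n+1)$. Starting from $\tau_0=1$, choose first a large $p=p_n\ge n$ and then a small $\tau_n\in(0,\tau_{n-1}/2)$ such that
$$(a+\tau_n)^p+(m-1)(\theta_nb)^p<\min\big\{a^p+(\theta_{n+1}b)^p,\ (a+\tau_{n-1})^p\big\}. \tag{3.2}$$
This is possible because the inequality with $\tau_n=0$ holds for all large $p$.

Form $\mathbf z^n$ from $\mathbf x^n$ by adding $\tau_n$ to one largest coordinate and multiplying the others by $\theta_n$. Then $\mathbf z^n-\mathbf x^n\to\mathbf 0$, so $Y=L\cup\{\mathbf z^n:n\ge1\}$ is compact.

The left side of (3.2) is at least $\|\mathbf z^n\|_p^p$. The first entry of the minimum is a lower bound for $\|\cdot\|_p^p$ on $L\cup\{\mathbf z^k:k>n\}$, and the second is a lower bound on $\{\mathbf z^k:k<n\}$. Hence $A_{p_n}(Y)=\{\mathbf z^n\}$, and $L\subseteq L(Y)\subseteq F_1(Y)=L$.

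(ii) Let $Y\in\mathcal K$. For $p>1$ the compromise solution $\mathbf y(p)$ is unique, and therefore continuous in $p$. The set $L(Y)$ is the decreasing intersection of the compact connected sets $\operatorname{cl}\{\mathbf y(p):p\ge P\}$, so it is connected.

Let $a,b$ be the values of $\sigma_1,\sigma_2$ on $F_2(Y)$. Some coordinate equals $a$ throughout $F_1(Y)$, since otherwise an average of $m$ points of $F_1(Y)$ would have all coordinates below $a$. Let it be the first coordinate. Then $\sigma_2(\mathbf y)=\max_{k\ge2}y_k$ on $F_1(Y)$. The same averaging argument shows that another coordinate equals $b$ throughout $F_2(Y)$. Theorem B now gives (3.1).

For the converse, we first prescribe the compromise solutions and then take their convex hull. If $m=2$, take $Y=L$. Let $m\ge3$, rescale so that $a=1$, and write $L=\{(1,b)\}\times\Gamma$. Choose $c>0$ smaller than every coordinate of every point of $\Gamma$, and put
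$$Q=\{(1,b)\}\times[c,b]^{m-2}.$$
There is a Lipschitz curve $\boldsymbol\gamma=(\gamma_3,\dots,\gamma_m):[1,\infty)\to[c,b]^{m-2}$ whose set of cluster points at infinity is $\Gamma$ (see Remark 3.2).

Below, $t$ plays the role of $p-1$. All functions of $t$ that we differentiate are locally Lipschitz, and statements about derivatives hold almost everywhere. The letter $C$ denotes positive constants that depend only on $m,b,c$ and $\boldsymbol\gamma$. Set
$$\rho(t)=e^{-1/\sqrt t},\qquad \mathbf u=(1,\ b\rho,\ \rho^2\gamma_3,\dots,\rho^2\gamma_m),\qquad v_i(t)=u_i(t)^t.$$
Then
$$v_1=1,\qquad v_2=b^te^{-\sqrt t}\le e^{-\sqrt t},\qquad v_k\le e^{-\sqrt t}v_2\quad(k\ge3).$$
Logarithmic differentiation gives $-v_2'\ge v_2/(2\sqrt t)$ and $|v_k'|\le Ctv_k$. Consequently,
$$v_2'<0,\qquad |v_k'|\le Ct^{3/2}e^{-\sqrt t}\,|v_2'|\quad(k\ge3). \tag{3.3}$$

Put $\psi=\langle\mathbf v,\mathbf u'\rangle/\langle\mathbf v,\mathbf u\rangle$. Since $u_1'=0$, $\mathbf u'$ is bounded and $\langle\mathbf v,\mathbf u\rangle\ge1$, we have $|\psi|\le Ce^{-\sqrt t}$. Define
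$$\mathbf z(t)=\exp\Big(\int_t^\infty\psi(r)\,dr\Big)\,\mathbf u(t).$$
This curve is bounded and Lipschitz, and
$$\langle\mathbf v,\mathbf z'\rangle=0,\qquad \mathbf z(t)-(1,b,\boldsymbol\gamma(t))\to\mathbf 0. \tag{3.4}$$
Moreover, if $t_0$ is large enough,
$$z_2'=z_2\big(\tfrac12t^{-3/2}-\psi\big)\ge C^{-1}t^{-3/2}\qquad(t\ge t_0). \tag{3.5}$$
Thus $z_2$ increases strictly to $b$ on $[t_0,\infty)$.

By (3.4), the set $W=Q\cup\mathbf z([t_0,\infty))$ is compact. We claim that
$$|w_k-z_k(t)|\le Ct^{3/2}|w_2-z_2(t)|\qquad(\mathbf w\in W,\ t\ge t_0,\ k\ge3). \tag{3.6}$$
If $\mathbf w=\mathbf z(r)$, the left side is at most $C\min\{|r-t|,1\}$, while (3.5) gives
$$|z_2(r)-z_2(t)|\ge C^{-1}(t+1)^{-3/2}\min\{|r-t|,1\}.$$
If $\mathbf w\in Q$, the left side is bounded, and $w_2-z_2(t)\ge z_2(t+1)-z_2(t)$. This proves (3.6), with a constant that is unaffected by increasing $t_0$.

For $\mathbf w\in W$, let $\Phi_{\mathbf w}(t)=\langle\mathbf v(t),\mathbf w-\mathbf z(t)\rangle$. By (3.4), $\Phi_{\mathbf w}'=\langle\mathbf v',\mathbf w-\mathbf z\rangle$. Hence (3.3) and (3.6) yield
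$$\big|\Phi_{\mathbf w}'-v_2'(w_2-z_2)\big|\le Ct^3e^{-\sqrt t}\,\big|v_2'(w_2-z_2)\big|.$$
Fix $t_0$ so large that $Ct^3e^{-\sqrt t}<1$ for all $t\ge t_0$. Then $\Phi_{\mathbf w}'(t)$ has the sign of $z_2(t)-w_2$.

If $\mathbf w=\mathbf z(r)$, the function $\Phi_{\mathbf w}$ decreases up to $r$, vanishes at $r$, and increases afterwards. If $\mathbf w\in Q$, it decreases on $[t_0,\infty)$, and its limit is zero because $\mathbf v\to\mathbf e^1$ and $z_1\to1$. In both cases $\Phi_{\mathbf w}\ge0$.

Let $Y=\operatorname{conv}W\in\mathcal K$. We have shown that
$$\langle\mathbf v(t),\mathbf y-\mathbf z(t)\rangle\ge0\qquad(\mathbf y\in Y,\ t\ge t_0).$$
The vector $\mathbf v(t)$ is a positive multiple of the gradient of the strictly convex function $\sum_iy_i^{t+1}$ at $\mathbf z(t)$. Therefore $A_{t+1}(Y)=\{\mathbf z(t)\}$, and (3.4) gives $L(Y)=L$. Finally, the point $(1,b,c,\dots,c)\in Y$ dominates every point of $L$. $\square$

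**Remark 3.2.** To construct $\boldsymbol\gamma$, fix a point of $\Gamma$. Since $\Gamma$ is compact and connected, for each $n$ there is a closed polygon through this point that has its vertices in $\Gamma$, has edges of length at most $1/n$, and passes within $1/n$ of every point of $\Gamma$. Traverse these polygons in turn at unit speed, pausing for one unit of time after each.

In particular, the compromise solutions of a convex problem, for one fixed weight vector, can accumulate on a whole $(m-2)$-dimensional cube. They do so although each of them is properly nondominated.

We next show that divergence is forced by the property in Theorem B, whatever scalarization is used.

**Definition 3.3.** A *rule* assigns to each $Y\in\mathcal K$ a nonempty set $S(Y)\subseteq Y$ and is upper semicontinuous: for each open $U\subseteq\mathbb R^m$, the set $\{Y:S(Y)\subseteq U\}$ is open in $\mathcal K$.

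By Berge's maximum theorem, $S(Y)=\operatorname{argmin}_{\mathbf y\in Y}\varphi(Y,\mathbf y)$ is a rule whenever $\varphi$ is jointly continuous. The function $\varphi$ need not be convex, symmetric or monotone. Its weights and reference point may depend continuously on the problem.

For a sequence of rules $S_n$, let $L_S(Y)$ be the set of all cluster points of sequences $\mathbf y^n\in S_n(Y)$.

**Theorem 3.4.** *Let $S_n$ be rules such that $L_S(Y)\subseteq F_2(Y)$ for every $Y\in\mathcal K$. Suppose that the lexicographic minimax point of $Y_0\in\mathcal K$ has exactly one largest coordinate. Then*
$$\mathcal K_0=\{Y\in\mathcal K:F_1(Y)=F_1(Y_0)\}$$
*is completely metrizable, and $L_S(Y)=F_2(Y_0)$ for all $Y$ in a dense $G_\delta$ subset of $\mathcal K_0$. In particular, if $m\ge3$, the sequence $S_n(Y)$ has more than one cluster point for some $Y\in\mathcal K$.*

*Proof.* Let $a>b$ be the two largest coordinates of the lexicographic minimax point $\mathbf y^*$ of $Y_0$, and assume $y_1^*=a$.

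The space $\mathcal K$ is open in the complete space of nonempty compact convex sets. The conditions $Y\supseteq F_1(Y_0)$ and $\min_Y\sigma_1=a$ are closed. For each $k$, the condition that $F_1(Y)$ lie in the open $1/k$-neighbourhood of $F_1(Y_0)$ is open. Together these conditions define $\mathcal K_0$, which is therefore a $G_\delta$ set and completely metrizable.

Let $Y\in\mathcal K_0$. Then $F_2(Y)=F_2(Y_0)$, and every $\mathbf y\in Y$ satisfies
$$y_1\ge a,\qquad\text{and}\qquad y_1=a\ \Longrightarrow\ \max_{i\ge2}y_i\ge b. \tag{3.7}$$
Indeed, if $y_1<a$, a small step from $\mathbf y^*$ towards $\mathbf y$ would lower $\sigma_1$. The implication follows from the definition of $b$.

Fix $\mathbf z\in F_2(Y_0)$ and $k\ge1$. Let $G(\mathbf z,k)$ consist of those $Y\in\mathcal K_0$ for which some $S_n(Y)$, $n\ge k$, lies in the open ball $B(\mathbf z,1/k)$. This set is open. To prove that it is dense, take $Y\in\mathcal K_0$, put $\mathbf d=\mathbf 1-\mathbf e^1$, and consider
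$$Y(\eta,\tau)=\operatorname{conv}\big(Y\cup\{\mathbf z-\eta\mathbf d+\tau\mathbf e^1\}\big)$$
for small $\eta>0$ and $\tau\ge0$.

A point of $Y(\eta,0)$ that gives weight $\alpha$ to the added point has the form $\mathbf y-\alpha\eta\mathbf d$ with $\mathbf y\in Y$. By (3.7), its first coordinate is at least $a$. If that coordinate equals $a$, another coordinate is at least $b-\alpha\eta$. It follows that
$$F_2(Y(\eta,0))=\{\mathbf z-\eta\mathbf d\}.$$

If $\eta$ is small, the hypothesis gives an $n\ge k$ with $S_n(Y(\eta,0))\subseteq B(\mathbf z,1/k)$. By upper semicontinuity, the same inclusion holds for $Y(\eta,\tau)$ when $\tau>0$ is small. For $\tau>0$, every point that gives positive weight to the added point has first coordinate above $a$, so $Y(\eta,\tau)\in\mathcal K_0$. This proves density.

Now intersect the sets $G(\mathbf z,k)$ over all $k$ and over a countable dense set of points $\mathbf z$. Baire's theorem and the closedness of $L_S(Y)$ give the result. For the last assertion, take $Y_0=\{4\}\times\{3\}\times[1,2]^{m-2}$. $\square$

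One may still hope to succeed with several parameters that tend to infinity one after another. Measuring a problem by the number of limits it needs is the idea of the solvability complexity index [10]. The Borel hierarchy was used to bound this number for spectral problems in [3].

**Definition 3.5.** For $k\ge1$, a *scheme with $k$ limits* is a family of rules $S_{n_1,\dots,n_k}$ such that
$$\mathbf s(Y)=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}S_{n_1,\dots,n_k}(Y)$$
exists for every $Y\in\mathcal K$. The innermost limit means Hausdorff convergence to a single point. We call $\mathbf s(Y)$ the *value* of the scheme. A scheme with no limits is a single-valued rule, that is, a continuous selection $\mathbf s(Y)\in Y$.

**Theorem 3.6.** *Let $1\le j\le m$ and $k=\min\{j,m-1\}$.*

(i) *There is a scheme with $k$ limits whose value lies in $F_j(Y)\cap Y_N$ for every $Y\in\mathcal K$. Its rules minimize strictly convex norms and return properly nondominated points.*

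(ii) *No scheme with fewer than $k$ limits has its value in $F_j(Y)$ for every $Y\in\mathcal K$.*

*In particular, the lexicographic minimax point of compact convex problems requires exactly $m-1$ limits.*

*Proof.* (i) Define strictly convex norms by
$$N_{k+1}=\|\cdot\|_2,\qquad N_i=T_i+\frac1{n_i}N_{i+1}\quad(i=k,\dots,1), \tag{3.8}$$
and let the rules minimize $N_1$. On a compact box in $\mathbb R^m_>$, the difference quotients of $N_1$ in each coordinate lie between two positive constants. Its minimizers therefore satisfy Definition 1.1.

Let $\mathbf y$ minimize $N_i$ on $F_{i-1}(Y)$, and let $\bar{\mathbf y}$ be the unique minimizer of $N_{i+1}$ on $F_i(Y)$. Then
$$0\le T_i(\mathbf y)-T_i(\bar{\mathbf y})\le\frac{N_{i+1}(\bar{\mathbf y})-N_{i+1}(\mathbf y)}{n_i}.$$
As $n_i\to\infty$, every cluster point of $\mathbf y$ lies in $F_i(Y)$ and has $N_{i+1}$-norm at most $N_{i+1}(\bar{\mathbf y})$. Hence $\mathbf y\to\bar{\mathbf y}$.

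After $k$ limits we obtain the point of least Euclidean norm in $F_k(Y)$. A point dominating it would also lie in $F_k(Y)$ and would have smaller norm, so it is nondominated. If $k=m-1$, it is the lexicographic minimax point.

(ii) Since $F_m(Y)\subseteq F_{m-1}(Y)$, we may assume $k=j\le m-1$.

Let $\Omega=\{0,1\}^{\mathbb N}$, and let $\Sigma_0$ be the class of its clopen subsets. Inductively, $\Pi_i$ consists of the complements of $\Sigma_i$ sets, and $\Sigma_{i+1}$ consists of the countable unions of $\Pi_i$ sets. A real function on $\Omega$ is *$\Sigma_i$-measurable* if the preimages of open sets belong to $\Sigma_i$. We use three classical facts, for $i\ge1$ [13, 22.15, 22.16, 24.3, 24.15].

* **(K1)** Any two disjoint $\Pi_i$ sets can be separated by a set in $\Sigma_i\cap\Pi_i$. There are two disjoint $\Sigma_i$ sets that cannot be so separated.
* **(K2)** If the restriction of a function to each nonempty closed set has a point of continuity, then the function is $\Sigma_2$-measurable.
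* **(K3)** A pointwise limit of a sequence of $\Sigma_i$-measurable functions is $\Sigma_{i+1}$-measurable.

Choose disjoint $\Sigma_j$ sets $B_{(0)}$ and $B_{(1)}$ that cannot be separated as in (K1). We shall encode them in a continuous family of convex problems.

For $0\le i\le j$, put $V_i=\{0,1\}\times\mathbb N^{j-i}$, and let $V=\bigcup_iV_i$. For $v\in V_i$ with $i\ge1$, let $vn\in V_{i-1}$ be the sequence $v$ followed by $n$. Decomposing the two chosen sets repeatedly, we obtain sets $B_v\in\Sigma_i$, $v\in V_i$, such that
$$B_v=\bigcup_n(\Omega\setminus B_{vn})\qquad(v\notin V_0).$$
Their indicator functions satisfy
$$\chi_v=\sup_n(1-\chi_{vn}). \tag{3.9}$$

Consider the convex set
$$P=\big\{x\in[0,1]^V:\ x_{(0)}+x_{(1)}\le1,\quad x_v+x_{vn}\ge1\ \ (v\notin V_0,\ n\in\mathbb N)\big\}.$$
It is compact in the product topology, and it contains $\chi(\omega)=(\chi_v(\omega))_{v\in V}$ for every $\omega\in\Omega$. Choose positive numbers $w_v$ with sum one on each $V_i$. Define
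$$g_1(x)=\sum_{v\in V_0}w_v|x_v-\chi_v(\omega)|,\qquad g_{i+1}(x)=\sum_{v\in V_i}w_vx_v\quad(1\le i\le j-1),$$
together with $g_{j+1}(x)=x_{(1)}$ and $g_i=0$ for $j+1<i\le m$.

These functions are continuous on $P$ and take values in $[0,1]$. They are affine, including $g_1$, because $\chi_v(\omega)\in\{0,1\}$. Put $c_i=2(m-i)+1$. Then
$$Y_\omega=\{(c_1+g_1(x),\dots,c_m+g_m(x)):x\in P\}$$
belongs to $\mathcal K$. Only $g_1$ depends on $\omega$. Since $\chi_v$ is continuous for $v\in V_0$ and the weights are summable, the map $\omega\mapsto Y_\omega$ is continuous.

Every point of $Y_\omega$ has decreasing coordinates. Thus $F_j(Y_\omega)$ is obtained by minimizing $g_1,\dots,g_j$ in this order. Minimizing $g_1$ forces $x=\chi(\omega)$ on $V_0$. Suppose that $x=\chi(\omega)$ on $V_0,\dots,V_{i-1}$. The constraints and (3.9) then give
$$x_v\ge\chi_v(\omega)\qquad(v\in V_i). \tag{3.10}$$
If $i\le j-1$, minimizing $g_{i+1}$ forces equality in (3.10), since $\chi(\omega)$ is still available. By induction, (3.10) holds for $i=j$ at every lexicographic minimizer of $(g_1,\dots,g_j)$. Together with $x_{(0)}+x_{(1)}\le1$, this shows that every $\mathbf y\in F_j(Y_\omega)$ satisfies
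$$y_{j+1}-c_{j+1}=\begin{cases}0,&\omega\in B_{(0)},\\ 1,&\omega\in B_{(1)}.\end{cases} \tag{3.11}$$

Suppose now that a scheme with $r<j$ limits always has its value in $F_j(Y)$. The function
$$\xi(\omega)=s_{j+1}(Y_\omega)-c_{j+1}$$
is $\Sigma_{r+1}$-measurable. For $r=0$ this is continuity. For $r\ge1$, the innermost limit is $\Sigma_2$-measurable (see Remark 3.7), and (K3) applies to each further limit.

Therefore $\{\xi=0\}$ and $\{\xi=1\}$ are disjoint $\Pi_j$ sets. By (K1), a set in $\Sigma_j\cap\Pi_j$ separates them. By (3.11), it also separates $B_{(0)}$ from $B_{(1)}$, a contradiction. $\square$

**Remark 3.7.** The innermost limit needs a separate argument because rules may be set-valued. Suppose that $S_n(Y_\omega)$ converges to a point for each $\omega$, and let $\zeta(\omega)$ be the $(j+1)$st coordinate of that point. Fix a nonempty closed $Z\subseteq\Omega$ and rationals $\alpha<\beta$.

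Assume that $\{\zeta<\alpha\}$ and $\{\zeta>\beta\}$ both meet a nonempty relatively open set $U\subseteq Z$ in a dense subset. For every $N$, those $\omega\in U$ for which
$$S_n(Y_\omega)\subseteq\{\mathbf y:y_{j+1}<\alpha\}\quad\text{for some }n\ge N$$
then form an open dense subset of $U$. The same is true with $y_{j+1}>\beta$. By Baire's theorem, some $\omega$ belongs to all these sets, which contradicts convergence.

Thus the closures of $Z\cap\{\zeta<\alpha\}$ and $Z\cap\{\zeta>\beta\}$ intersect in a nowhere dense subset of $Z$. Outside the countable union of these intersections, $\zeta|_Z$ is continuous. Hence (K2) applies.

Theorem 3.6 concerns schemes that work on all of $\mathcal K$. For semialgebraic problems the limits can be merged into one. Ordered weighted sums with rapidly decreasing weights are a known way of representing the lexicographic minimax order [17]. Part (i) below gives one choice of parameters that works for all compact semialgebraic sets. Part (ii) rules out the other classical device, additive functions with growing aversion to inequality [9].

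**Theorem 3.8.**

(i) *In (3.8), take $k=m-1$, $n_{m-1}=q$, and $n_i=n_{i+1}^{\,q}$ for $i<m-1$. Let $Y\subseteq\mathbb R^m_>$ be compact and semialgebraic, not necessarily convex. As $q\to\infty$, every cluster point of minimizers of $N_1$ on $Y$ belongs to $F_m(Y)$.*

(ii) *Let $m\ge3$, and let $\phi_n:(0,\infty)\to\mathbb R$ be convex and strictly increasing. There is a semialgebraic $Y\in\mathcal K$ such that, for infinitely many $n$, every minimizer of $\sum_i\phi_n(y_i)$ on $Y$ is at distance more than $1/200$ from the lexicographic minimax point.*

*Proof.* (i) Write $F_i=F_i(Y)$ and fix $\mathbf y^*\in F_m$. The letter $C$ now denotes constants independent of $q$. All the norms $N_i$ are $C$-Lipschitz.

The Łojasiewicz inequality [2, Cor. 2.6.7] states that if $g,h$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $h$ does, then $|g|\le C|h|^\alpha$ for some $\alpha\in(0,1]$. The sets $F_i$ are compact and semialgebraic. Hence, with a common $\alpha$,
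$$\operatorname{dist}(\mathbf z,F_i)\le C\big(T_i(\mathbf z)-T_i(\mathbf y^*)\big)^\alpha\qquad(\mathbf z\in F_{i-1}). \tag{3.12}$$

Let $\mathbf z^0$ minimize $N_1$ on $Y$, and let $\mathbf z^i$ be a point of $F_i$ nearest to $\mathbf z^{i-1}$. We show by induction that, for large $q$ and $1\le i\le m-1$,
$$N_i(\mathbf z^{i-1})\le N_i(\mathbf y^*)+n_i^{-2}. \tag{3.13}$$
This holds for $i=1$. If it holds for $i$, then (3.8) and $T_i(\mathbf z^{i-1})\ge T_i(\mathbf y^*)$ give
$$T_i(\mathbf z^{i-1})-T_i(\mathbf y^*)\le C/n_i,\qquad N_{i+1}(\mathbf z^{i-1})\le N_{i+1}(\mathbf y^*)+1/n_i.$$
By (3.12),
$$\|\mathbf z^i-\mathbf z^{i-1}\|_2\le Cn_i^{-\alpha},\qquad N_{i+1}(\mathbf z^i)\le N_{i+1}(\mathbf y^*)+Cn_i^{-\alpha}. \tag{3.14}$$
For $i<m-1$ and large $q$, we have $Cn_i^{-\alpha}=Cn_{i+1}^{-q\alpha}\le n_{i+1}^{-2}$. This completes the induction.

By (3.14), $\mathbf z^0-\mathbf z^{m-1}\to\mathbf 0$ and $\limsup\|\mathbf z^{m-1}\|_2\le\|\mathbf y^*\|_2$. Every cluster point of $\mathbf z^0$ therefore lies in $F_{m-1}$ and has norm at most $\|\mathbf y^*\|_2$. Such a point belongs to $F_m$.

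(ii) It suffices to treat $m=3$, since further coordinates can be set equal to $1$. For $a\in[8,40]$, put
$$Y_a=\Big\{\Big(a+t+s,\ a-6t,\ 1+\frac h{100}\Big):\ (s,t,h)\in[0,1]^3,\ t^2\le sh\Big\}.$$
These sets are translates of one truncated quadratic cone, and they belong to $\mathcal K$. The lexicographic minimax point of $Y_a$ is $(a,a,1)$.

Consider one convex, strictly increasing function $\phi$, with right derivative $D$. After multiplying $\phi$ by a constant, assume $D(2)=1$. The possibly empty intervals
$$I_k=\{x\ge2:2^k\le D(x)<2^{k+1}\},\qquad k\ge0,$$
partition $[2,\infty)$. Given $a\in I_k$, put $d=2^k$ and $\ell=2^{-k/2}$. Call $a$ *exceptional* if $[a-6\ell,a+2\ell]\not\subseteq I_k$. The exceptional values have Lebesgue measure at most $8\sum_{k\ge0}2^{-k/2}<28$.

Suppose that $a$ is not exceptional and that a minimizer of $\sum_i\phi(y_i)$ on $Y_a$ has $h\le1/2$. Then $s\ge2t^2$. Replacing $(s,t,h)$ by $(t^2,t,1)$ lowers the first summand by at least $dt^2$ and raises the third by at most $1/100$. Optimality gives $t\le\ell/10$. The minimum value is therefore at least
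$$2\phi(a)+\phi(1)-12dt\ \ge\ 2\phi(a)+\phi(1)-\tfrac65d\ell.$$
However, the feasible parameters $(\ell^2,\ell,1)$ give a value of at most
$$2\phi(a)+\phi(1)+4d\ell-6d\ell+\tfrac1{100}.$$
This is smaller, because $d\ell\ge1$. Thus every minimizer has $h>1/2$ unless $a$ is exceptional.

By Fatou's lemma, the values of $a$ that are exceptional for all but finitely many $\phi_n$ have measure at most $28$. The interval $[8,40]$ has length $32$, so it contains a value that is nonexceptional for infinitely many $n$. For these $n$, every minimizer has $y_3>1+1/200$. $\square$

The cone in this proof shows how the failure arises. Accepting a worse small regret makes the exchange between the larger regrets slightly cheaper. The same effect settles a question about matrices.

Let a matrix $A$ be approximated from a linear subspace $\mathcal M$, and regard the singular values of the error as the regrets. Their $p$-norm is the Schatten $p$-norm. The approximation that minimizes them lexicographically is Ziętak's *strict spectral approximation* [20]. By analogy with the result of Descloux [4] for vectors, Ziętak conjectured that the best Schatten $p$-norm approximations converge to it (see [21]). We are not aware of an earlier counterexample.

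**Theorem 3.9.** *Let $0<b<1$ and $A=\operatorname{diag}(1,b,0)$. Let $\mathcal M$ be the two-dimensional real or complex subspace for which $A-\mathcal M$ consists of the matrices*
$$R(s,t)=\begin{pmatrix}1&0&t\\0&b-t&0\\t&0&s\end{pmatrix}.$$
*The error of the strict spectral approximation is $\operatorname{diag}(1,b,0)$. The errors of the best Schatten $p$-norm approximations tend to $\operatorname{diag}(1,b,-b^2)$ as $p\to\infty$.*

*Proof.* The spectral norm of $R(s,t)$ is at least $\sqrt{1+|t|^2}$. Its minimum value is therefore $1$, and attaining it requires $t=0$. The singular values are then $1$, $b$ and $|s|$, so their lexicographic minimum is attained at $s=0$.

For $1<p<\infty$, the Schatten $p$-norm has a unique minimizer $(s_p,t_p)$. It is real, since complex conjugation preserves the norm. Comparison with $R(0,0)$ gives $\sqrt{1+t_p^2}\le(1+b^p)^{1/p}$, so $t_p\to0$.

Put $g(x)=\operatorname{sgn}(x)|x|^{p-1}$ and $G=g(R(s_p,t_p))$, where $g$ acts on the eigenvalues. On real symmetric matrices, the gradient of $\operatorname{tr}|R|^p$ is $p\,g(R)$. The optimality conditions are thus
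$$G_{33}=0,\qquad 2G_{13}=G_{22}=g(b-t_p).$$
Consider the block in rows and columns $1$ and $3$. Since $g$ is multiplicative, the determinant of this block of $G$ is
$$g(s_p-t_p^2)=G_{11}G_{33}-G_{13}^2=-\tfrac14|b-t_p|^{2(p-1)}.$$
Consequently,
$$s_p=t_p^2-4^{-1/(p-1)}(b-t_p)^2\longrightarrow-b^2.\qquad\square$$

## 4. Conclusion

On compact convex problems, letting $p\to\infty$ in compromise programming optimizes the two largest regrets. The limit set of the smaller regrets is otherwise restricted only by compactness and connectedness. With any continuous scalarizations, $m-1$ nested limits are needed to reach the lexicographic minimax point of all such problems, and this number suffices.

For compact semialgebraic problems, the norms (3.8) reach the lexicographic minimax set in one limit. For $m\ge3$, sums of a convex, strictly increasing function of the regrets cannot always do so. An explicit description of the point that the $p$-norms select on a convex semialgebraic set is left open.
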